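# A Dichotomy for Conflict Resolution in Trust Networks with Exclusion and Implication Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a community database, users import data along prioritized trust mappings, and the system must report which beliefs are *possible* and which are *certain* for each user. Gatterbauer and Suciu found that, in the presence of constraints, one way of merging beliefs keeps this problem polynomial while two others make it hard. They left open what causes the difference.

We classify every fixed finite *paradigm*, meaning a family of valid belief sets closed under intersection and preferred union. These are exactly the families defined by pairwise exclusions and implications. Networks may be cyclic but have no ties. Possible beliefs are computable in quadratic time if, for each belief, every pool of conflicting data has a repair that is best for that belief in all contexts. Otherwise the problem is NP-complete. Certain beliefs obey the dual dichotomy, with worst repairs and coNP-completeness. Associativity of the merge implies both conditions but is not necessary for either. For conflict graphs, both problems are polynomial if every component is bipartite or complete multipartite, and hard otherwise. For functional dependencies on a relation, they are polynomial if the dependencies are equivalent to a single one, and hard otherwise.

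## 1. INTRODUCTION

The curators of a shared database rarely agree on all of its content. Trust mappings let each of them fill the gaps in her own data from the colleagues she trusts, in order of priority. Since trust is often mutual, a network can settle in several different states. Gatterbauer and Suciu [7] defined these *stable solutions* and gave a quadratic algorithm for the case in which each user holds at most one value.

Constraints change the picture. The same paper considers three ways of merging values with constraints. The `Skeptic` paradigm is polynomial, whereas `Agnostic` and `Eclectic` are NP-hard. Its authors ask for the cause, and observe that only the `Skeptic` merge is associative [7, Sect. 3.3]. The designer of a system needs an answer, because every new set of integrity constraints defines a new merge. The following example shows what turns out to matter.

EXAMPLE 1.1 (SPECIMEN). *A skull may belong to a* `wolf`*, a* `dog` *or a* `coyote`*. Curators may also assert* `not-dog`*. Alice takes part in a dispute and will end up with either* `dog` *or* `not-dog`*. Which outcome is better for the belief* `wolf`*?*

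*Suppose Bob trusts Alice and falls back on* `wolf`*. He adopts* `wolf` *exactly when Alice holds* `not-dog`*.*

*Suppose instead that Bob falls back on* `coyote`*, Carol asserts* `not-dog` *and otherwise trusts Bob, and Dave trusts Carol and falls back on* `wolf`*. If Alice holds* `dog`*, it blocks* `coyote` *and is later removed by Carol, so Dave adopts* `wolf`*. If Alice holds* `not-dog`*, then* `coyote` *reaches Dave and blocks* `wolf`*. Thus neither outcome is better in every context.*

We show that the absence of a best outcome is the only source of hardness for possible beliefs. Likewise, the absence of a worst outcome is the only source of hardness for certain beliefs.

The result covers every finite family of belief sets that is definable by Horn constraints and closed under the preferred union of [7]. This includes the basic model, `Skeptic`, `Eclectic`, and all conflict graphs. It does not include `Agnostic`, whose merge may discard beliefs of the preferred parent. As in [7, Def. 3.3], networks are binary and have no ties.

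Our contributions are:

- We state two decidable conditions on a paradigm that determine the complexity of possible and of certain beliefs (Sect. 2).
- We give one quadratic algorithm for all fixed paradigms that satisfy the relevant condition. It works on an abstraction that tracks a single belief. The main difficulty is to show that its output comes from a true stable solution (Sect. 3).
- We prove hardness for all other paradigms, by reduction from the directed two disjoint paths problem (Sect. 4).
- We determine the role of associativity, and classify conflict graphs and functional dependencies explicitly (Sect. 5).

## 2. PARADIGMS AND TRUST NETWORKS

DEFINITION 2.1 (PARADIGM). *A paradigm is a finite set A of* beliefs *with a family of* valid *subsets of A. The family contains ∅, covers A, and is closed under intersection and under the* preferred union

X ▷ Y = X ∪ {a ∈ Y : X ∪ {a} is contained in a valid set}.

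Closure under intersection says that validity is definable by Horn constraints. Closure under ▷ says that a user can merge two valid inputs.

Let ↓a be the least valid set containing a, and write b ⪯ a if b ∈ ↓a. We identify beliefs that lie in the same valid sets, so ⪯ is a partial order. A set is *closed* if it is downward closed under ⪯. Two beliefs *conflict*, written a # b, if no valid set contains both. We write N(X) for the set of beliefs that conflict with a member of X, and N(a) for N({a}).

PROPOSITION 2.2 (STRUCTURE). *In every paradigm, N(X) is upward closed, the valid sets are the closed conflict-free sets, and*

X ▷ Y = X ∪ (Y ∖ N(X)).

*Conversely, any finite system of constraints "not both a and b" and "a implies b" defines a paradigm, once unsatisfiable beliefs are dropped.*

Proofs not given in the text are in Appendix A.

EXAMPLE 2.3 (KNOWN PARADIGMS). *Fix a finite set of values. In the basic model the beliefs are the values, and any two conflict. In* `Eclectic` *the beliefs are v+ and v−, with conflicts v+ # v− and v+ # w+ for v ≠ w.* `Skeptic` *adds the implications "v+ implies w−" for v ≠ w.*

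DEFINITION 2.4 (TRUST NETWORK). *A trust network is a finite set of users. Each user x has a valid set B₀(x) of* explicit beliefs*, and may have a* preferred parent *y and a* non-preferred parent *z, both different from x. Edges point from parents to children.*

Throughout, y and z denote the parents of the user called x. A missing parent is a dummy node that holds ∅.

DEFINITION 2.5 (STABLE SOLUTION). *An assignment B of valid sets to users is* grounded *if every a ∈ B(x) has a* lineage*: a path x₀ → ⋯ → x_k = x with a ∈ B₀(x₀) and a ∈ B(x_i) for all i. It is a* stable solution *if it is grounded and every user satisfies*

B(x) = B₀(x) ▷ (B(y) ▷ B(z)).

This is Definition 3.3 of [7], with any valid set allowed as an explicit belief.

### 2.1 Problem Statements

Fix a paradigm. The input is a network with n users, a user x and a belief p.

- POSS: is p ∈ B(x) for some stable solution B?
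- CERT: is p ∈ B(x) for every stable solution B?

Stability can be checked in polynomial time, so POSS is in NP and CERT is in coNP.

### 2.2 The Dichotomy

A valid set X *decides* a set E if E ⊆ X ∪ N(X). A *repair* of a closed set E is a maximal valid subset of E. By Proposition 2.2, a valid subset of E is a repair exactly when it decides E. For example, X ▷ Y is a repair of X ∪ Y.

DEFINITION 2.6 (CONTEXT ORDER). *A* context *is a finite, possibly empty, composition of maps X ↦ K ▷ X and X ↦ X ▷ K, where each K is a valid set. For a belief p, write X ≤_p Y if p ∈ C[X] implies p ∈ C[Y] for every context C.*

The operation ▷ is monotone in both arguments with respect to ≤_p.

DEFINITION 2.7 (BEST / WORST REPAIRS). *A paradigm* has best repairs *if, for every belief p and closed set E, the repairs of E have a ≤_p-greatest element. It* has worst repairs *if they always have a ≤_p-least element.*

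Both conditions are decidable, since contexts compute only finitely many functions.

THEOREM 2.8 (DICHOTOMY). *Fix a paradigm.*

1. *If it has best repairs, POSS is decidable in time O(n²). Otherwise POSS is NP-complete.*
2. *If it has worst repairs, CERT is decidable in time O(n²). Otherwise CERT is coNP-complete.*
3. *If it has best repairs or worst repairs, every network has a stable solution.*

One context is used repeatedly. For a closed set E = {a₁, …, a_k}, let

sat_E(X) = (⋯(X ▷ ↓a₁) ▷ ⋯) ▷ ↓a_k.

Then X ⊆ sat_E(X) ⊆ X ∪ E, and sat_E(X) decides E. If X already decides E, then sat_E(X) = X.

## 3. AN ALGORITHM FOR CONFLICT RESOLUTION

A *guide* is a preorder ≤ on valid sets such that ▷ is monotone in both arguments and every closed set E has a greatest repair τ(E). With best repairs, each ≤_p is a guide. With worst repairs, the reverse of each ≤_p is a guide.

Fix a guide. Write X ≡ Y if X ≤ Y ≤ X, and let Q be the poset of equivalence classes [X]. The operation ▷ is well defined on Q.

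LEMMA 3.1 (OPTIMAL MERGE). *The rule [X] ⊔ [Y] = [τ(X ∪ Y)] defines a monotone, associative, commutative and idempotent operation on Q. It satisfies c ▷ d ≤ c ⊔ d and*

[X₁] ⊔ ⋯ ⊔ [X_k] = [τ(X₁ ∪ ⋯ ∪ X_k)].

Note that ⊔ need not be a least upper bound for ≤. A *subalgebra* is a subset of Q closed under ▷ and ⊔.

### 3.1 Resolving a Network up to Equivalence

Give each user x a third parent x̂ that holds B₀(x). These nodes and the dummy are *sources*. For a set Ω of users, let ∂Ω be the set of their parents outside Ω.

---

**Algorithm 1:** Resolve(Ω)

**Input:** a set Ω of users, and u(w) ∈ Q for each w ∈ ∂Ω
**Output:** u(x) ∈ Q for each x ∈ Ω

**I** For each x ∈ Ω, set u(x) to the ⊔ of all u(w) such that w ∈ ∂Ω has a path to x whose other nodes lie in Ω.

**M** While one of the following steps applies, perform it.

- **S1** If u(x) ≠ u(x̂) ▷ (u(y) ▷ u(z)) for some x ∈ Ω, assign the right-hand side to u(x).
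- **S2** If there are a subalgebra H and a nonempty Ω′ ⊆ Ω with u(∂Ω′) ⊆ H and u(Ω′) ∩ H = ∅, call Resolve(Ω′).

---

The top-level call takes all users and gives each source the class of the set it holds. Step I makes an optimistic guess. Step S1 enforces priorities. Step S2 finds a group whose beliefs cannot have come from its inputs, and resolves that group afresh.

We call u a *class solution* on Ω if:

- **(C1)** u(x) = u(x̂) ▷ (u(y) ▷ u(z)) for all x ∈ Ω;
- **(C2)** for every subalgebra H and Ω′ ⊆ Ω, if u(∂Ω′) ⊆ H then u(Ω′) ⊆ H.

These hold exactly when neither step applies. Indeed, if (C2) fails, S2 applies to the users of Ω′ whose classes lie outside H. A class solution *of the network* is one on all users, with the sources holding their given classes.

THEOREM 3.2 (RESOLUTION ALGORITHM). *For any guide, Algorithm 1 returns a class solution u of the network such that [B(x)] ≤ u(x) for every stable solution B and user x. Given the tables of Q and the classes of the explicit beliefs, it runs in time O(n²), with a constant that depends only on |Q|.*

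### 3.2 From Classes to Stable Solutions

The classes forget everything that is irrelevant to the guide. The forgotten beliefs must still satisfy the equations and have lineages. The next theorem shows that they can.

THEOREM 3.3 (LIFTING). *Suppose the paradigm has best repairs or worst repairs. Then every network has a stable solution. Moreover, for every guide and every class solution u of the network, some stable solution has B(x) ∈ u(x) for all users x.*

The proof turns a class solution into additional explicit beliefs that force it, and then repeats the process for other guides.

The positive half of Theorem 2.8 follows. With best repairs, run Algorithm 1 with the guide ≤_p. All members of a class agree on p. By Theorems 3.2 and 3.3, p is possible at x exactly when the members of u(x) contain p. With worst repairs, use the reversed guide. Then p is certain at x exactly when the members of u(x) contain p.

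## 4. THE HARD PARADIGMS

Call two distinct valid sets V and W *rivals* if both are repairs of V ∪ W. Then V ▷ W = V and W ▷ V = W, and some a ∈ V conflicts with some b ∈ W.

LEMMA 4.1 (CRITICAL PAIR). *Let ≤ be ≤_p or its reverse, and suppose some closed set has no greatest repair. Then there are incomparable rivals V, W such that every other repair of V ∪ W is below both.*

PROOF. Let E be an inclusion-minimal closed set with no greatest repair. Let V and W be incomparable maximal repairs of E.

Suppose two repairs V₁, V₂ of E satisfy V₁ ∪ V₂ ≠ E. Both are repairs of V₁ ∪ V₂, which has a greatest repair M. Then sat_E(M) is a repair of E above sat_E(V_i) = V_i for i = 1, 2.

Since V and W have no common upper bound among the repairs of E, it follows that V ∪ W = E. Let M be any other repair of E. It contains V ∩ W, whose members conflict with nothing in E. If V ∪ M = E, it would also contain W ∖ V and so equal W. Hence V and M have a common upper bound, and the maximality of V gives M ≤ V. Symmetrically, M ≤ W. □

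We reduce from the following problem, shown NP-complete by Fortune, Hopcroft and Wyllie [6]. Given a digraph G and distinct vertices s₁, s₂, t₁, t₂, are there vertex-disjoint paths from s₁ to t₁ and from s₂ to t₂?

LEMMA 4.2 (ROUTING). *Fix rivals V, W. From G one can construct in polynomial time a network with users o₁, o₂ such that:*

- *(a) in every stable solution, B(o₁) and B(o₂) are repairs of V ∪ W;*
- *(b) if the paths exist, some stable solution has B(o₁) = V and B(o₂) = W;*
- *(c) if some stable solution has a ∈ B(o₁) ∩ V and b ∈ B(o₂) ∩ W with a # b, the paths exist.*

PROOF. Delete loops, edges into s₁ and s₂, and vertices unreachable from {s₁, s₂}. We may assume that t₁ and t₂ remain. Make s₁ and s₂ parentless users with explicit beliefs V and W.

For every other vertex g, list its in-neighbors h₁, …, h_k, with a repetition if needed to make k ≥ 2. Create a cycle g₁, …, g_k of preferred edges, with no explicit beliefs. The non-preferred parent of g_i is a user representing h_i. Beliefs only grow along this cycle, so in a stable solution all its users hold the same set B(g). By groundedness, B(g) ⊆ V ∪ W.

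Attach users that compute

B(o₁) = (B(t₁) ▷ W) ▷ V and B(o₂) = (B(t₂) ▷ V) ▷ W.

This gives (a). Here and below, attaching an acyclic computation downstream extends each stable solution uniquely and creates no others.

For (b), extend the two paths to a spanning forest rooted at s₁ and s₂. Assign V to the first tree and W to the second. The equations hold because V and W are rivals, and the forest supplies lineages.

For (c), note that b ∉ B(t₁) ▷ W, because this set is contained in B(o₁). So some a′ ∈ B(t₁) conflicts with b, and a′ ∈ V ∖ W. Likewise a′ ∉ B(t₂) ▷ V, so some b′ ∈ B(t₂) conflicts with a′, and b′ ∈ W ∖ V. The lineages of a′ and b′ give walks in G from s₁ to t₁ and from s₂ to t₂. No vertex holds both beliefs, so the walks are disjoint. □

THEOREM 4.3 (POSSIBLE BELIEFS). *If a paradigm does not have best repairs, POSS is NP-hard.*

PROOF. Take p, V and W from Lemma 4.1. There are contexts C₁, C₂ with p ∈ C₁[V] ∖ C₁[W] and p ∈ C₂[W] ∖ C₂[V]. Every other repair of V ∪ W is below both rivals. So, among these repairs, C₁ produces p only on V, and C₂ only on W.

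By symmetry assume p ∉ V ∖ W, and choose C₁ as short as possible. It is then nonempty. Its last step is not of the form K ▷ D[·], since D would be a shorter choice. Hence C₁[X] = D[X] ▷ K.

We have p ∉ D[W], so minimality gives p ∉ D[V]. Therefore p ∈ K, and D[V] neither contains p nor conflicts with it. For every repair M ≠ V we have p ∉ D[M] ▷ K, so D[M] conflicts with p.

Attach to the network of Lemma 4.2 a user computing D[B(o₁)] ▷ C₂[B(o₂)]. She holds p exactly when B(o₁) = V and B(o₂) = W. This is possible exactly when the disjoint paths exist. □

THEOREM 4.4 (CERTAIN BELIEFS). *If a paradigm does not have worst repairs, CERT is coNP-hard.*

This is not obtained by dualizing, because ▷ does not treat presence and absence symmetrically. The proof in Appendix A sometimes has to query a belief other than the one for which the condition fails. Together, Theorems 4.3 and 4.4 complete the proof of Theorem 2.8.

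## 5. CONSEQUENCES AND DISCUSSION

We say that a paradigm is *tractable* if it has both best and worst repairs. This is the case whenever every ≤_p is total. To compare sets, we use the fact that ≤_p contains every preorder for which ▷ is monotone and membership of p is preserved upward.

### 5.1 Associativity

COROLLARY 5.1 (ASSOCIATIVE PARADIGMS). *A paradigm whose preferred union is associative is tractable.*

PROOF. Fix p. Give X the sign + if p ∈ X, the sign − if p ∈ N(X), and the sign 0 otherwise. If X has a nonzero sign, X ▷ Y has the same sign. If X has sign 0, then X ▷ Y contains p exactly when Y does. Also (X ▷ Y) ▷ ↓p = X ▷ (Y ▷ ↓p) contains p exactly when Y ▷ ↓p does. So X ▷ Y has the sign of Y. Thus ▷ is monotone for the total order − < 0 < +, and ≤_p is total. □

This recovers the tractability of the basic model and of `Skeptic`. Associativity of ▷ is not necessary, as Corollary 5.3 shows. What is necessary is that ▷ be bounded by an associative merge.

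COROLLARY 5.2 (ASSOCIATIVE BOUND). *A paradigm has best repairs if and only if, for each p, the classes of ≤_p carry an associative and commutative operation ⊔ such that c ▷ d ≤_p c ⊔ d and [X] ⊔ [Y] always contains a repair of X ∪ Y. The same holds for worst repairs with the order reversed.*

PROOF. Necessity is Lemma 3.1. Conversely, let V, W be repairs of E, and let M ∈ [V] ⊔ [W] be a repair of V ∪ W. Then M is above V ▷ W = V and W ▷ V = W, and so is sat_E(M). The repairs of E form a finite directed preorder, which has a greatest element. □

### 5.2 Conflict Graphs and Functional Dependencies

A graph defines the paradigm whose valid sets are its independent sets. The *paw* is a triangle with one pendant vertex, as in Example 1.1.

COROLLARY 5.3 (CONFLICT GRAPHS). *Fix a finite graph. If each component is bipartite or complete multipartite, its paradigm is tractable. Otherwise POSS is NP-complete and CERT is coNP-complete.*

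PROOF. The merge acts on each component separately, so only the component of p affects ≤_p.

Suppose this component is bipartite, with sides L ∋ p and L′. Put X ≤ Y if X ∩ L ⊆ Y ∩ L and X ∩ L′ ⊇ Y ∩ L′. Then ▷ is monotone. A repair of E containing E ∩ L is greatest, and one containing E ∩ L′ is least.

Suppose it is complete multipartite. Give X type 3 if p ∈ X, type 2 if X meets the part of p but lacks p, type 1 if X misses the component, and type 0 otherwise. On types,

0 ▷ t = 0, 1 ▷ t = t, 2 ▷ t = max(2, t), 3 ▷ t = 3.

This operation is monotone, so ≤_p is total.

For hardness we use Olariu's theorem [11]: a connected graph with no induced paw is triangle-free or complete multipartite. So any remaining graph has an induced paw or an induced odd cycle of length at least five. In each case we exhibit an edge whose two repairs are incomparable.

For the paw, Example 1.1 does this. For a cycle p = v₀, v₁, …, v_{2k}, consider the context

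X ↦ (⋯(X ▷ {v_{k−1}}) ▷ ⋯) ▷ {v₀}.

It produces p on {v_k} exactly when k is even, and on {v_{k+1}} exactly when k is odd. Its mirror image along the cycle does the opposite. □

In particular, `Eclectic` is hard with three or more values. With two values its conflict graph is a path, so it is tractable, although it is not associative.

In the next result the beliefs are not fixed. They are the tuples that occur in the input.

COROLLARY 5.4 (FUNCTIONAL DEPENDENCIES). *Fix a set Σ of functional dependencies on one relation over an infinite domain, and let users hold finite instances satisfying Σ. If Σ is equivalent to a single, possibly trivial, dependency, POSS and CERT are in PTIME. Otherwise they are NP-complete and coNP-complete, respectively.*

PROOF. Under a single dependency, every component of the conflict graph is complete multipartite. Use the four types above as the guide, in either direction. Within the component of p, each repair of X ∪ Y agrees with X ▷ Y or Y ▷ X. So c ⊔ d is the greater of c ▷ d and d ▷ c in the guide. Thus |Q| ≤ 4 and the tables are known, and Theorems 3.2 and 3.3 give a polynomial algorithm.

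Otherwise we construct a paw. Call a set of attributes *Σ-closed* if it determines no further attribute. Two tuples conflict exactly when the set on which they agree is not Σ-closed. Let I be a minimal set that is not Σ-closed, and let J be its closure. Since Σ is not equivalent to I → J, some set Z that is not Σ-closed satisfies I ⊄ Z or J ⊆ Z.

If I ⊄ Z, take t₁, t₂, t₃ that agree pairwise exactly on I. Let t₄ agree with t₁ on Z and have fresh values elsewhere. It agrees with t₂ and t₃ exactly on I ∩ Z, which is Σ-closed by minimality.

If J ⊆ Z, let t₁ and t₂ agree exactly on Z. Let t₄ agree with both exactly on J, and let t₃ agree with all three exactly on I.

In both cases the four tuples form a paw. □

### 5.3 Two Further Observations

**Possible and certain beliefs can differ in complexity.** Take `Skeptic` on two values v, w, and add a belief q that implies v− and w−. Deleting q commutes with ▷, so ≤_p is total for p ≠ q. For p = q, use the order from the bipartite case with L = {q, v−, w−} and L′ = {v+, w+}. The merge is monotone, because a valid set blocks v+ exactly when it contains v−, and similarly for w+. The repair containing E ∩ L is greatest. So POSS is polynomial.

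Now consider the three repairs of {v+, v−, w+, w−}. The context X ↦ ({v−} ▷ X) ▷ ↓q fails to produce q only on {w+, v−}. The symmetric context fails only on {v+, w−}. There is no least repair, so CERT is coNP-complete.

**Pairs of values are hard.** Apply Lemma 4.2 to the basic model with V = {v} and W = {w}. It shows that deciding whether two given users can hold v and w in the same stable solution is NP-complete. Unless P = NP, this refutes Proposition 2.13 of the arXiv version of [7]. The proof given there uses network flow to find two disjoint paths with prescribed endpoints.

## 6. RELATED WORK

The model, the lineage condition and the three original paradigms are due to Gatterbauer and Suciu [7]. Our routing network generalizes their oscillator, and Lemma A.1 adapts their idea of flooding a strongly connected component. We know of no earlier classification of paradigms.

Bertossi and Bravo [2] study peer data exchange with trust and much richer constraints, under a repair semantics whose main development assumes acyclic networks. Abiteboul, Deutch and Vianu [1] study Datalog with functional dependencies under nondeterministic semantics. Prioritized repairs of a single database were introduced by Staworko, Chomicki and Marcinkowski [13], and extended to ontologies by Bienvenu and Bourgaux [3]. Fagin, Kimelfeld and Kolaitis [5] prove a dichotomy for checking globally optimal repairs under functional dependencies. In that line of work priorities relate facts, whereas here they are local to users and data circulates between users.

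The structures in Proposition 2.2 are the event structures of Nielsen, Plotkin and Winskel [10]. The context order is an analogue of the syntactic order of a language [12]. The monotonicity in the bipartite case of Corollary 5.3 is familiar from signed logic programs [8] and bipartite argumentation frameworks [4]. The recursion on subalgebras in Algorithm 1 resembles McNaughton's algorithm for games on graphs [9].

## 7. CONCLUSIONS

For every fixed finite system of pairwise exclusions and implications, resolving a trust network without ties is either quadratic or intractable. The boundary is whether a dispute always has an outcome that is best, or worst, for a given belief in all contexts. Associativity is one way to guarantee this, and bipartiteness is another.

We leave open the classification of families that are not closed under intersection, of merges that discard preferred beliefs, and of conflicts among three or more beliefs. We also do not know whether one polynomial algorithm handles all tractable paradigms when the constraints are part of the input.

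## REFERENCES

[1] S. Abiteboul, D. Deutch, and V. Vianu. Deduction with contradictions in Datalog. In *ICDT*, 2014.

[2] L. Bertossi and L. Bravo. Consistency and trust in peer data exchange systems. *TPLP*, 2017. arXiv:1606.01930.

[3] M. Bienvenu and C. Bourgaux. Querying and repairing inconsistent prioritized knowledge bases: Complexity analysis and links with abstract argumentation. In *KR*, 2020. arXiv:2003.05746.

[4] P. E. Dunne. Computational properties of argument systems satisfying graph-theoretic constraints. *Artif. Intell.*, 171, 2007.

[5] R. Fagin, B. Kimelfeld, and P. G. Kolaitis. Dichotomies in the complexity of preferred repairs. In *PODS*, 2015.

[6] S. Fortune, J. Hopcroft, and J. Wyllie. The directed subgraph homeomorphism problem. *Theor. Comput. Sci.*, 10, 1980.

[7] W. Gatterbauer and D. Suciu. Data conflict resolution using trust mappings. In *SIGMOD*, 2010. arXiv:1012.3320.

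[8] K. Kunen. Signed data dependencies in logic programs. *J. Log. Program.*, 7, 1989.

[9] R. McNaughton. Infinite games played on finite graphs. *Ann. Pure Appl. Logic*, 65, 1993.

[10] M. Nielsen, G. Plotkin, and G. Winskel. Petri nets, event structures and domains, part I. *Theor. Comput. Sci.*, 13, 1981.

[11] S. Olariu. Paw-free graphs. *Inf. Process. Lett.*, 28, 1988.

[12] J.-É. Pin. A variety theorem without complementation. *Russian Math.*, 39, 1995.

[13] S. Staworko, J. Chomicki, and J. Marcinkowski. Prioritized repairing and consistent query answering in relational databases. *Ann. Math. Artif. Intell.*, 64, 2012.

# APPENDIX

## A. PROOFS

### A.1 Structure of paradigms

PROOF OF PROPOSITION 2.2. A valid set containing a belief contains everything below it. So valid sets are closed, and N(X) is upward closed.

Let X be valid and a ∉ N(X). Each b ∈ X lies with a in some valid set, which contains ↓a ∪ {b}. Hence ↓a ▷ X = ↓a ∪ X, and this set is valid. This gives the formula for ▷. Adding one belief at a time shows that every closed conflict-free set is valid.

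Conversely, the solutions of a system of exclusions and implications are closed under intersection. A union of solutions is a solution unless it contains an excluded pair. The set X ▷ Y is the union of X and those sets ↓a, a ∈ Y, that form no excluded pair with X. It is therefore a solution. □

### A.2 The optimal merge

PROOF OF LEMMA 3.1. We prove two claims for closed sets D and E.

*(a) If X ≤ X′, then τ(X ∪ E) ≤ τ(X′ ∪ E).* Let M = τ(X ∪ E) and K = M ∩ E. The set K is valid, and K ▷ X is a valid subset of X ∪ E containing M. So K ▷ X = M, and

M = sat_E(K ▷ X) ≤ sat_E(K ▷ X′).

The last set is a repair of X′ ∪ E.

*(b) τ(U ∪ E) ≡ τ(D ∪ E), where U = τ(D).* First let M = τ(D ∪ E), and extend M ∩ D to a repair U′ of D. Then M is a repair of U′ ∪ E. By (a), M ≤ τ(U′ ∪ E) ≤ τ(U ∪ E).

Now let M = τ(U ∪ E) and W = sat_E(U). The set W is a repair of U ∪ E, so W ≤ M. It contains U and therefore decides D. Hence M′ = sat_D(M) satisfies M′ ≥ sat_D(W) = W. Since M ⊆ M′ and M decides W,

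M′ = M ▷ M′ ≥ M ▷ W = M.

As M′ is a repair of D ∪ E, claim (b) follows.

By (a), ⊔ is well defined and monotone. By (b), it satisfies the formula for k arguments, and so is associative. It is commutative by definition, and idempotent because τ(X) = X. Finally, c ▷ d ≤ c ⊔ d because X ▷ Y is a repair of X ∪ Y. □

### A.3 The resolution algorithm

PROOF OF THEOREM 3.2. Write ⊔v(J) for the ⊔ of the values of v on a set J of nodes. Call v : Ω ∪ ∂Ω → Q a *weak solution* on Ω if it satisfies (C1) and

v(x) ⊔ s = s whenever x ∈ Ω′ ⊆ Ω and s = ⊔v(∂Ω′). (1)

A weak solution on Ω is one on every subset of Ω. There are two kinds of examples.

- A stable solution B gives a weak solution. By groundedness, B(x) is contained in the union of the sets held in ∂Ω′, so Lemma 3.1 gives (1).
- A class solution is a weak solution. The set {c : c ⊔ s = s} contains v(∂Ω′). It is a subalgebra, because (c ▷ d) ⊔ c ⊔ d = c ⊔ d by Lemma 3.1. Now apply (C2).

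Say that u *dominates* on Ω if, for every Ω₁ ⊆ Ω and every weak solution v on Ω₁, the inequality v ≤ u on ∂Ω₁ implies v ≤ u on Ω₁. We show that Resolve(Ω) terminates with a dominating class solution. We use induction on the size of the subalgebra G generated by u(∂Ω). All values computed in the call lie in G. In a recursive call the boundary values lie in G ∩ H, which is smaller than G because u(Ω′) ⊆ G ∖ H.

*Step I establishes domination.* Let v be a weak solution on Ω₁ with v ≤ u on ∂Ω₁, and let x ∈ Ω₁. Let Ω₂ be the set of users that can reach x inside Ω₁. Then ∂Ω₂ ⊆ ∂Ω₁.

By (C1) and Lemma 3.1, the value of v at a user in Ω₂ is at most the ⊔ of its values at her parents. Since ⊔ is idempotent and monotone, adding the parents of such a user to a set J that contains her cannot decrease ⊔v(J). Start from J = {x} and add parents repeatedly. Using (1), we obtain

v(x) ≤ ⊔v(Ω₂ ∪ ∂Ω₂) = ⊔v(∂Ω₂) ≤ ⊔u(∂Ω₂) = u(x).

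The last equality follows from the definition of Step I.

*Steps S1 and S2 preserve domination.* Each step changes u to some u′ on a set Ω′, where Ω′ = {x} for S1. The new assignment is a weak solution on Ω′ and dominates on Ω′. This follows from monotonicity for S1, and from the induction hypothesis for S2. Since u dominates on Ω, we get u′ ≤ u.

Let v be a weak solution on Ω₁ ⊆ Ω with v ≤ u′ on ∂Ω₁. Then v ≤ u on Ω₁, so v ≤ u′ on Ω₁ ∖ Ω′. Now

∂(Ω₁ ∩ Ω′) ⊆ ∂Ω₁ ∪ (Ω₁ ∖ Ω′).

Domination on Ω′ therefore gives v ≤ u′ on Ω₁ ∩ Ω′ as well.

*Running time.* Each step strictly lowers every value in Ω′. For S2, this is because the new values lie in H and the old ones do not. So in one call the sizes of the updated sets sum to at most |Q|·|Ω|, and the call terminates.

Step I takes one graph search per class. To test S2 for a given H, take the users of Ω with values outside H that cannot be reached from ∂Ω along a path whose values all lie outside H. They form the largest admissible Ω′. So each step is found in time O(|Ω|). The recursion has depth at most |Q|, which gives O(n²) in total.

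Domination in the top-level call gives [B(x)] ≤ u(x) for every stable solution B. □

### A.4 Lifting

Fix a guide and a class solution u of the network. Write f_x(Y, Z) = B₀(x) ▷ (Y ▷ Z). If Y ∈ u(y) and Z ∈ u(z), then f_x(Y, Z) ∈ u(x).

Let T be an assignment of valid sets to users, extended to sources by the sets they hold. Put

R(w) = {X ∈ u(w) : T(w) ⊆ X}.

Call T *safe* if it is grounded, every R(w) is nonempty, and every user x satisfies

B₀(x) ⊆ T(x) ⊆ f_x(Y, Z) for all Y ∈ R(y) and Z ∈ R(z). (2)

LEMMA A.1 (SAFE ASSIGNMENT). *Some safe T has T(x) ∈ u(x) for every user x.*

PROOF. The assignment B₀ is safe. Let T be a safe assignment that is maximal under pointwise inclusion. For a user x, let F_x be the union of N(Y) over all Y ∈ R(y). We record three facts.

**(F1)** *If X ∈ u(x), then T(x) ▷ X ∈ R(x).* For any X₀ ∈ R(x) we have T(x) ▷ X ≡ T(x) ▷ X₀ = X₀.

**(F2)** *T(x) contains the set (T(y) ∪ (T(z) ∖ F_x)) ∖ N(B₀(x)).* This set is closed and lies in every f_x(Y, Z) in (2). Adding it to T(x) keeps T valid and grounded, and keeps R(x) nonempty. It also preserves (2), since the sets R only shrink. So it is already contained in T(x).

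**(F3)** *If Y ∈ R(y) and Z is valid, then Y ▷ (Z ∖ F_x) ≡ Y ▷ Z.* Write R(y) = {Y₁, …, Y_k} and let C[X] = Y₁ ▷ (Y₂ ▷ (⋯ ▷ (Y_k ▷ X))). Then C[X] = C[∅] ∪ (X ∖ F_x), so C[Z] = C[Z ∖ F_x]. All the Y_i are equivalent to Y, and Y ▷ (Y ▷ X) = Y ▷ X. Hence C[X] ≡ Y ▷ X for every valid X, and the claim follows.

Say that a set S of beliefs is *owed* at a node w if T(w) misses S but every member of R(w) meets S. Nothing is owed at a source. If T(x) ∉ u(x), then A ∖ T(x) is owed at x. So it suffices to show that nothing is owed anywhere.

Suppose otherwise. Choose S inclusion-minimal among all sets owed at some node, and let O be the set of users at which S is owed. Two more facts hold for each x ∈ O.

**(F4)** *Each a ∈ S lies in some member of R(x). In particular, S misses N(B₀(x)).* The set S ∖ {a} is not owed at x, so some member of R(x) misses it. That member must contain a.

**(F5)** *Either y ∈ O, or else z ∈ O and S ∩ F_x = ∅.* By (F2) and (F4), T(y) misses S and T(z) misses S ∖ F_x. Suppose y ∉ O. Then some Y ∈ R(y) misses S. For every Z ∈ R(z), facts (F1) and (F3) give

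T(x) ▷ f_x(Y, Z ∖ F_x) ∈ R(x).

This set meets S and is contained in T(x) ∪ Y ∪ (Z ∖ F_x). Hence Z meets S ∖ F_x. So S ∖ F_x is owed at z, and minimality gives S ∖ F_x = S.

Let Ω be a strongly connected component of the subgraph induced by O that receives no edge from the rest of O. Then ∂Ω ∩ O = ∅.

We claim that T(w) meets S for some w ∈ ∂Ω. Let H be the set of classes having a member that misses S. It is a subalgebra, because X ▷ Y and τ(X ∪ Y) are contained in X ∪ Y. If the claim fails, then u(∂Ω) ⊆ H, since S is not owed in ∂Ω. By (C2), for x ∈ Ω some X ∈ u(x) misses S. Then T(x) ▷ X ∈ R(x) misses S, a contradiction.

Choose w ∈ ∂Ω and a ∈ T(w) ∩ S. The node w is a user, since the explicit beliefs in Ω miss S. Add ↓a to T(x) for every x ∈ Ω. The new assignment is safe:

- By (F4), its sets are valid and the new sets R are nonempty.
- It is grounded, because ↓a ⊆ T(w) and Ω is strongly connected.
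- Let x ∈ Ω, and take Y and Z from the new R(y) and R(z). By (F5), either y ∈ Ω and a ∈ Y, or z ∈ Ω and a ∈ Z ∖ N(Y). So a ∈ Y ▷ Z. By (F4), ↓a ⊆ f_x(Y, Z), and (2) holds.

This contradicts the maximality of T. □

LEMMA A.2 (TRANSFER). *Let T be as in Lemma A.1, and replace the explicit beliefs B₀ by T. Every stable solution B of the new network is a stable solution of the original one and satisfies B(x) ∈ u(x) for all users x.*

PROOF. Clearly T(x) ⊆ B(x). We first show that

u(x) ▷ [↓a] = u(x) for every a ∈ B(x). (3)

It suffices to find a member of u(x) that contains a. We use induction on the length of a shortest lineage of a in the new network. If a ∈ T(x), take T(x).

Otherwise the lineage enters x from a parent w. Both T(w) and ↓a lie in B(w), so by induction T(w) ∪ ↓a = T(w) ▷ ↓a belongs to u(w). Since a ∈ B(x) ∖ T(x), we have a ∈ B(y) ▷ B(z), so a does not conflict with T(y). Nor does it conflict with B₀(x) ⊆ B(x). Evaluate f_x with T(w) ∪ ↓a in the position of w and with the value of T in the other position. The result is a member of u(x) containing a. This proves (3).

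Now B(x) = sat_{B(x)}(T(x)), so (3) gives B(x) ∈ u(x). Thus B(y) ∈ R(y) and B(z) ∈ R(z).

Put P = B(y) ▷ B(z) and X = B₀(x) ▷ P. By (2), B₀(x) ⊆ T(x) ⊆ X. Hence T(x) ▷ P ⊆ X. Conversely, no member of X conflicts with T(x), so X ⊆ T(x) ▷ P. Therefore B(x) = X, which is the original equation.

Finally, a lineage in the new network starts at a user that holds the belief in T. Prefixing it with a lineage for T gives a lineage in the original network. □

PROOF OF THEOREM 3.3. We prove existence by induction on the sum of |A ∖ B₀(x)| over all users. For each belief q, take the guide ≤_q if the paradigm has best repairs, and its reverse otherwise. Theorem 3.2 gives a class solution u_q, and Lemma A.1 gives a safe assignment T_q.

If T_q ≠ B₀ for some q, the network with explicit beliefs T_q has a stable solution by induction. By Lemma A.2, so does the original network.

Otherwise B₀(x) ∈ u_q(x) for all q and x. By (C1), the sets B₀(x) and f_x(B₀(y), B₀(z)) are equivalent for every ≤_q. They therefore agree on every belief q. So B₀ satisfies the equations. It is trivially grounded, and is a stable solution.

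Now take any guide and class solution u, and let T be as in Lemma A.1. The network with explicit beliefs T has a stable solution, and Lemma A.2 completes the proof. □

### A.5 Hardness of certain beliefs

PROOF OF THEOREM 4.4. A *detector* consists of a belief r, rivals V and W, conflicting beliefs a ∈ V and b ∈ W, and contexts C₁ and C₂. We require that r ∉ C₁[V] and r ∉ C₂[W], and that every repair M of V ∪ W satisfies:

- C₁[M] does not conflict with r;
- r ∉ C₁[M] implies a ∈ M;
- r ∉ C₂[M] implies b ∈ M.

Given a detector, attach to the network of Lemma 4.2 a user computing C₁[B(o₁)] ▷ C₂[B(o₂)]. She lacks r exactly when both arguments do. So r fails to be certain for her exactly when the disjoint paths exist. It remains to construct a detector.

Let p be a belief for which some closed set has no ≤_p-least repair. Call a belief d *neutral* if p ∉ ↓d and d ∉ N(p). The neutral beliefs form a closed set that includes every belief strictly below p. Let P consist of the beliefs in N(p) that conflict with no neutral belief, and let P₀ be the set of its minimal elements.

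List the neutral beliefs as d₁, …, d_k, and define the *eraser*

Er[X] = ↓d₁ ▷ (↓d₂ ▷ (⋯ ▷ (↓d_k ▷ X))).

The set Er[X] consists of some neutral beliefs together with all members of X that conflict with no neutral belief. Hence

p ∈ Er[X] if and only if p ∈ X, and Er[X] ∩ N(p) = X ∩ P.

For a valid set X, put σ(X) = 1 if p ∈ X, σ(X) = −1 if X meets P, and σ(X) = 0 otherwise.

**Case 1: no valid set with σ = 0 conflicts with a belief in P₀.** Apply Lemma 4.1 to the reverse of ≤_p. We get incomparable rivals V, W such that every other repair of V ∪ W is ≤_p-above both.

We claim that, for some context D, one of D[V], D[W] contains p and the other has σ = 0. Suppose not. Then whenever σ(D[V]) = σ(D[W]) = 0, either both sets conflict with p or neither does. Otherwise, appending the step X ↦ X ▷ ↓p would give such a context.

Assume by symmetry that σ(V) ≥ σ(W). We show by induction on D that σ(D[V]) ≥ σ(D[W]).

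- Consider a step X ↦ K ▷ X. If σ(K) ≠ 0, the result has value σ(K). If σ(K) = 0, then K blocks nothing in P₀. The result has value min(σ(X), 0) if K conflicts with p, and σ(X) otherwise. Each of these maps is monotone in σ(X).
- Consider a step X ↦ X ▷ K. A nonzero value of σ does not change. So the inequality persists unless both values are 0. If σ(X) = 0, the new value is −1 when K meets P, is 1 when p ∈ K ∖ N(X), and is 0 otherwise. By the preceding paragraph, the two new values are equal.

Thus W ≤_p V, a contradiction. This proves the claim.

After renaming, σ(D[V]) = 0 and p ∈ D[W]. Let C₁[X] = Er[D[X]]. Then C₁[V] neither contains p nor conflicts with it. Every repair M ≠ V is above W, so p ∈ C₁[M]. By incomparability, there is a context C₂ with p ∈ C₂[V] ∖ C₂[W]. It produces p on every repair other than W. With r = p and any conflicting a ∈ V, b ∈ W, this is a detector.

**Case 2: some valid set with σ = 0 conflicts with a belief q ∈ P₀.** Choose a ⪯-minimal belief e in that set with e # q. Then ↓e misses P ∪ {p}. Since q conflicts with no neutral belief, e is not neutral, so e # p. Within ↓p ∪ ↓e, only p and e conflict with q. There are two subcases.

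*Case 2a: some e′ strictly below e conflicts with p.* Take r = q, a = p, b = e, and

V = ↓p ▷ ↓e, W = ↓e ▷ ↓p,

C₁[X] = ↓e′ ▷ (Er[X] ▷ ↓q), C₂[X] = (↓e′ ▷ X) ▷ ↓q.

Let M be a repair of V ∪ W = ↓p ∪ ↓e. The eraser removes e, because e ∈ N(p) ∖ P. It keeps p and adds nothing that conflicts with q. So Er[M] ▷ ↓q contains q exactly when p ∉ M. The set ↓e′ then removes p, and it neither contains q nor conflicts with it. Hence C₁[M] never conflicts with q, and lacks q exactly when p ∈ M.

In C₂, the set ↓e′ removes p and keeps e. So C₂[M] lacks q exactly when e ∈ M. This is a detector.

*Case 2b: e is the only belief in ↓e that conflicts with p.* Since e ∉ P, some neutral belief conflicts with e. Let d be a ⪯-minimal one. Take r = p, a = e, b = d, and

V = ↓e ▷ ↓d, W = ↓d ▷ ↓e,

C₁[X] = Er[X ▷ ↓p], C₂[X] = Er[X ▷ ↓q] ▷ ↓p.

The set V ∪ W = ↓d ∪ ↓e misses P ∪ {p}. Within it, only e conflicts with p or q, and only d conflicts with e. So every repair M contains exactly one of d and e.

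The set M ▷ ↓p misses P and contains p exactly when e ∉ M. Hence C₁[M] never conflicts with p, and lacks p exactly when e ∈ M.

Since ↓q ∩ P = {q}, the set M ▷ ↓q meets P exactly when e ∉ M. It never contains p. Hence C₂[M] lacks p exactly when d ∈ M. This is again a detector. □
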